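\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\newdefinition{proposition}{Proposition}[section]
\newdefinition{remark}{Remark}[section]
\newdefinition{definition}{Definition}[section]
\newdefinition{example}{Example}
\newdefinition{theorem}{Theorem}[section]
\newdefinition{lemma}{Lemma}[section]
\newdefinition{corollary}{Corollary}[section]
\newproof{proof}{\textbf{Proof}}
\newcommand{\e}{\mathrm{e}}
\allowdisplaybreaks
\begin{document}
\begin{frontmatter}
\title{Floating-point polynomials in the $\mathcal{L}^2$-norm on a symmetric interval: sharp precision bounds for scaled canonical bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In this paper, we study how well a polynomial of degree $M$ can be approximated, in the $\mathcal{L}^2$-norm on a symmetric interval, by a polynomial of degree at most $M$ whose coefficients in a scaled canonical basis $(\theta_mX^m)$ are $p$-bit floating-point numbers with unbounded exponents. Up to powers of $M$, rounding each coefficient separately has worst-case relative error $2^{-p}(1+\sqrt2)^M$. We prove that, up to such powers, the best rounding has error $\min(1,2^{-p}\varphi^M)$ for the worst scaling, where $\varphi$ is the golden ratio, and $\min(1,2^{-p}\rho^M)$ for the best scaling and for a random one, where $\rho\approx1.452$ is explicit. For the unscaled basis on $[-1,1]$, the base lies in $[\rho,\varphi)$ and its value remains open. We also prove that, for almost every scaling, the Weierstrass theorem fails at every fixed precision: all limits of $p$-bit polynomials of unrestricted degree are analytic inside the interval.
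\end{abstract}
\end{frontmatter}

\section{Introduction}
Mathematical libraries, arithmetic circuits and polynomial neural networks commonly store a polynomial through its coefficients in the canonical basis. The cost of doing so depends on the degree and on the number of bits of each coefficient. Ben Abdallah, Henry and Ramanna \cite{source} addressed the first quantity with a direct formula for the best reduction of a polynomial to degree $M$ in the $\mathcal{L}^2$-norm on $[-l,l]$, and they showed on an example that floating-point precision affects the result. However accurately the reduced coefficients are computed, they must finally be replaced by machine numbers. It is therefore natural to ask how many bits the canonical basis needs when this replacement is done optimally, and whether a higher degree can make up for missing bits.

The usual answer is given by the condition number of the basis, which grows like $(1+\sqrt2)^M$ on $[-1,1]$ \cite{gautschi}. This rate explains the large coefficients discussed in \cite{trefethen}, and it limits the analysis of interpolation in \cite{shen} to about degree $43$ in double precision. It is known that one can do better than rounding the coefficients separately. Algorithms based on polytopes \cite{bmt} and on lattice reduction \cite{bc,bh} compute good or optimal machine coefficients for a given instance. Bounds in terms of the degree are known for integer coefficients \cite{ferguson,gunturk}, and integer polynomials are dense in $\mathcal{L}^2[-l,l]$ when $l<2$ \cite{aparicio}. For floating-point coefficients, we know of no earlier determination of the growth of the optimal error, and of no answer to the density question.

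We treat both questions for $p$-bit numbers with unbounded exponents, allowing each monomial to carry a fixed scale factor $\theta_m$ that does not depend on the polynomial. The contributions are the following.
\begin{itemize}
\item For every scaling, applying degree reduction to the rounding errors gives a relative error of at most $4\cdot2^{-p}\varphi^M$, where $\varphi=(1+\sqrt5)/2$. For some scalings, no rounding has a smaller base (Theorems \ref{th:upper} and \ref{th:worst}).
\item No scaling allows a base below $\rho\approx1.452$, and a small random perturbation of any scaling attains $\rho$ (Theorem \ref{th:rho}). If each coefficient has its own precision, the optimal total number of significand bits is determined up to $\mathcal{O}(M\ln M)$, for every scaling and every small enough error (Theorem \ref{th:total}).
\item For the unscaled basis on $[-1,1]$, the base is strictly below $\varphi$ (Theorem \ref{th:plain}).
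\item For a random scaling, $p$-bit polynomials satisfy a coefficient bound that does not depend on their degree (Theorem \ref{th:free}). Almost surely, they are nowhere dense in $\mathcal{L}^2[-l,l]$ for every $p$ (Corollary \ref{cor:weierstrass}).
\end{itemize}
For the unscaled basis itself, we determine neither the exact base nor whether density fails.

The paper is organized as follows. Section \ref{s:problem} states the problem. Section \ref{s:geometry} computes the lengths and volumes attached to the canonical coordinates. Section \ref{s:fixed} deals with a fixed degree and Section \ref{s:free} with an unrestricted degree. Section \ref{s:examples} gives the cost of the rounding procedure and three examples.

\section{Problem statement}\label{s:problem}
In this section, we define the quantity to be estimated. Let $l>0$, let $\langle A,B\rangle_l=\frac1{2l}\int_{-l}^lA(x)B(x)dx$, and let $\|\cdot\|_l$ be the associated norm. If $Q$ is the orthogonal projection of a polynomial $P$ on the space $\mathbb{R}_M[X]$ of polynomials of degree at most $M$, then
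\[
\forall\tilde Q\in\mathbb{R}_M[X],\quad\|P-\tilde Q\|_l^2=\|P-Q\|_l^2+\|Q-\tilde Q\|_l^2 .
\]
Degree reduction with machine coefficients thus splits into the exact problem solved in \cite{source} and the problem of rounding $Q$.

\begin{definition}
For an integer $p\geq1$, let $u=2^{-p}$ and $\mathbb{F}_p=\{k2^j:k,j\in\mathbb{Z},\ |k|<2^p\}$. A \emph{scaling} is a sequence $\theta=(\theta_m)_{m\in\mathbb{N}}$ of positive numbers, and $\boldsymbol1=(1,1,\dots)$ is the unscaled case. We denote by $\mathcal{F}_{p,\theta}$ the set of polynomials whose coefficient of $X^m$ lies in $\theta_m\mathbb{F}_p$ for every $m$, and we set
\[
\mathcal{E}_l(M,p,\theta)=\sup_{Q\in\mathbb{R}_M[X],\ \|Q\|_l\leq1}\ \ \inf_{\tilde Q\in\mathcal{F}_{p,\theta}\cap\mathbb{R}_M[X]}\|Q-\tilde Q\|_l .
\]
\end{definition}
We have $\mathcal{E}_l\leq1$ because $0\in\mathcal{F}_{p,\theta}$. Every real $x$ is within $u|x|$ of $\theta_m\mathbb{F}_p$, so all scalings satisfy the usual relative error model with the same unit roundoff.

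\begin{definition}
Let $0<\eta\leq1$. A \emph{random scaling of width $\eta$} is given by $\theta_m=\gamma_m\xi_m$, where $\gamma$ is any fixed scaling and the $\xi_m$ are independent and uniform on $[1,1+\eta]$.
\end{definition}
The substitution $X\leftarrow lX$ replaces $l$ by $1$ and $\theta_m$ by $\theta_ml^m$. We therefore write all proofs for $l=1$ and drop the index $l$ in them. All constants, including those in $\mathcal{O}(\cdot)$, are absolute unless stated otherwise, and $M^{\mathcal{O}(1)}$ stands for a factor between $M^{-C}$ and $M^C$. In Sections \ref{s:geometry} and \ref{s:fixed}, we assume $M\geq2$ and set $n=M+1$.

\section{Determining the geometry of the canonical coordinates}\label{s:geometry}
In this section, we study the linear forms $b_m$ that send $Q\in\mathbb{R}_M[X]$ to its coefficient of $X^m$. Linear forms carry the Euclidean structure dual to $\|\cdot\|$.

Let $e_k=\sqrt{2k+1}L_k=\sum_m\epsilon_{k,m}X^m$ be the orthonormal Legendre polynomials. We use two classical formulas, which are also derived in \cite{source}:
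\begin{equation}\label{eq:legendre}
\epsilon_{m+2j,m}=\frac{(-1)^j\sqrt{2m+4j+1}\,(2m+2j)!}{2^{m+2j}\,j!\,(m+j)!\,m!},\qquad
\langle X^{s+2i},e_s\rangle=\frac{\sqrt{2s+1}\,(s+2i)!}{2^i\,i!\,(2s+2i+1)!!}.
\end{equation}
Here $i,j\geq0$, and all other $\epsilon_{k,m}$ and $\langle X^m,e_s\rangle$ vanish. For $m\in[\![0,M]\!]$, we set
\[
t_m=\|b_m\|=\Big(\sum_{k\leq M}\epsilon_{k,m}^2\Big)^{1/2},\qquad j_m=\Big\lfloor\frac{M-m}2\Big\rfloor,\qquad B_m=\binom{m+j_m}{j_m}.
\]

\begin{lemma}\label{l:coef}
For all $m,j\in\mathbb{N}$, we have
\[
\frac34\,2^m\leq\epsilon_{m,m}\leq2^m,\qquad\frac34\binom{m+j}j\leq\frac{|\epsilon_{m+2j,m}|}{\epsilon_{m,m}}\leq\sqrt2\binom{m+j}j .
\]
Consequently, for $m\in[\![0,M]\!]$,
\begin{equation}\label{eq:t}
\tfrac34B_m\epsilon_{m,m}\leq|\epsilon_{m+2j_m,m}|\leq t_m\leq\sqrt{2n}\,B_m\epsilon_{m,m}.
\end{equation}
\end{lemma}
\begin{proof}
By Wallis' product, $\omega_r=\sqrt{2r+1}\,4^{-r}\binom{2r}r$ decreases from $1$ to $\sqrt{2/\pi}>3/4$. Eq. (\ref{eq:legendre}) gives $\epsilon_{m,m}=2^m\omega_m$ and
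\[
\frac{|\epsilon_{m+2j,m}|}{\epsilon_{m,m}}=\binom{m+j}j\frac{\omega_{m+j}}{\omega_m}\sqrt{\frac{2m+4j+1}{2m+2j+1}} .
\]
The first inequalities follow. They imply Eq. (\ref{eq:t}) since $\binom{m+j}j$ is nondecreasing in $j$. $\blacksquare$
\end{proof}

The sums $\sigma_k=\sum_j\binom{k-j}jz^{k-2j}$ satisfy $\sigma_0=1$, $\sigma_1=z$ and $\sigma_k=z\sigma_{k-1}+\sigma_{k-2}$. Taking $z=1$ and $z=2$, we obtain by induction
\begin{equation}\label{eq:fib}
\varphi^{k-1}\leq\sum_j\binom{k-j}j\leq\varphi^k,\qquad(1+\sqrt2)^{k-1}\leq\sum_j\binom{k-j}j2^{k-2j}\leq(1+\sqrt2)^k .
\end{equation}
We now turn to volumes. For a finite set $S\subset\mathbb{N}$, let
\[
\Pi(S)=\prod_{\substack{m,j\in S,\ m<j\\ m\equiv j\ (\mathrm{mod}\ 2)}}\frac{j-m}{j+m+1}.
\]

\begin{lemma}\label{l:cauchy}
The Gram determinant of $(X^m)_{m\in S}$ is $\Pi(S)^2/\prod_{m\in S}(2m+1)$. If $S\subset[\![0,M]\!]$, the Gram determinant of $(b_m/t_m)_{m\in S}$ is $\Pi(S)^2$.
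\end{lemma}
\begin{proof}
The product $\langle X^m,X^j\rangle$ equals $1/(m+j+1)$ when $m$ and $j$ have the same parity, and $0$ otherwise. The first claim is therefore Cauchy's determinant formula, applied to each parity.

Let $U=[\![0,M]\!]$ and let $G$ be the Gram matrix of $(X^m)_{m\in U}$. The Gram matrix of the $b_m$ is $G^{-1}$. Jacobi's identity for complementary minors gives
\[
\det\big(G^{-1}\big)_{S,S}=\frac{\Pi(U\setminus S)^2}{\Pi(U)^2}\prod_{m\in S}(2m+1).
\]
The case $S=\{m\}$ gives $t_m^2$. A pair of indices with one element in $S$ contributes equally to this expression and to $\prod_{m\in S}t_m^2$. A pair contained in $S$ is counted once in the former and twice in the latter. Their quotient is thus $\Pi(S)^2$. $\blacksquare$
\end{proof}

\begin{definition}
Let $\Gamma=\max\Pi(S)^{-1/|S|}$, the maximum being taken over the nonempty subsets of $[\![0,M]\!]$. For $a\in[0,1]$, with $0\ln0=0$, let
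\begin{align*}
h(a)&=\frac{1+a}2\ln\frac{1+a}2-a\ln a-\frac{1-a}2\ln\frac{1-a}2,\\
I(a)&=\int_a^1h(x)dx=\frac{a^2}2\ln a-\frac{(1+a)^2}4\ln\frac{1+a}2-\frac{(1-a)^2}4\ln\frac{1-a}2 .
\end{align*}
We define $\rho$ by $\ln\rho=\max_{0\leq a<1}I(a)/(1-a)$.
\end{definition}
Since $h'(a)=\frac12\ln\frac{1-a^2}{4a^2}$, the function $h$ is strictly concave, with maximum $h(1/\sqrt5)=\ln\varphi$. Hence $\rho<\varphi$. Numerically, the maximum defining $\rho$ is attained near $a=0.19$, and $\rho\approx1.452$.

\begin{lemma}\label{l:gamma}
We have $\ln B_m=Mh(m/M)+\mathcal{O}(\ln M)$, $\ \sum_m\log_2B_m=M^2/2+\mathcal{O}(M\ln M)$, and $\Gamma=\rho^MM^{\mathcal{O}(1)}$.
\end{lemma}
\begin{proof}
The first estimate is Stirling's formula. The function $Mh$ varies by $\mathcal{O}(\ln M)$ on any interval of length $2/M$, so its averages over grids of step $1/M$ or $2/M$ differ from its integral means by $\mathcal{O}(\ln M)$. The second estimate then follows from $I(0)=\frac12\ln2$.

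Since $\Pi(S)$ is the product of the contributions of the even and odd parts of $S$, the maximum $\Gamma$ is attained within one parity class. Replace $S$ by the $|S|$ largest elements of its class in $[\![0,M]\!]$, preserving the order. No difference $j-m$ increases and no sum $j+m$ decreases, so $\Pi(S)$ does not increase. We may thus assume $S=\{s,s+2,\dots\}\cap[\![0,M]\!]$. Then
\[
\Pi(S)^{-1}=\prod_{m\in S}\prod_{i=1}^{j_m}\frac{2m+2i+1}{2i},
\]
and the inner product lies between $B_m$ and $nB_m$. Therefore $-\frac1{|S|}\ln\Pi(S)$ equals $M\int_0^1h(a+(1-a)x)dx+\mathcal{O}(\ln M)$ with $a=s/M$. Maximizing over $s$ gives $\ln\Gamma=M\ln\rho+\mathcal{O}(\ln M)$. $\blacksquare$
\end{proof}

\section{Determining the rounding error when the degree is fixed}\label{s:fixed}
In this section, we use the lemmas of Section \ref{s:geometry} to estimate $\mathcal{E}_l(M,p,\theta)$. We first record the behavior of the classical approach, which reflects the condition number found in \cite{gautschi}.

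\begin{proposition}\label{p:naive}
For every scaling, replacing each coefficient by a nearest element of $\theta_m\mathbb{F}_p$ has worst-case relative error $2^{-p}(1+\sqrt2)^MM^{\mathcal{O}(1)}$ on $\mathbb{R}_M[X]$.
\end{proposition}
\begin{proof}
Let $Q=\sum_k\beta_ke_k$. Lemma \ref{l:coef}, Eq. (\ref{eq:fib}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:silver}
\sum_m|b_m(Q)|\leq\sqrt2\sum_k(1+\sqrt2)^k|\beta_k|\leq2(1+\sqrt2)^M\|Q\|,
\end{equation}
which proves the upper bound. The same estimates provide an $m$ with $t_m\geq\frac9{16n}(1+\sqrt2)^{M-1}$. Choose $Q$ with $\|Q\|<1$ such that $b_m(Q)\in[t_m/2,t_m)$ is the midpoint of two consecutive elements of $\theta_m\mathbb{F}_p$. These elements differ by at least $ut_m/2$. As $\tau\to0^+$, the roundings of $Q+\tau X^m$ and $Q-\tau X^m$ therefore stay at distance at least $ut_m/(2\sqrt{2n})$. The worst-case error is at least half of this. $\blacksquare$
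\end{proof}

We now use degree reduction to improve on this. Let $\pi_m$ be the monic orthogonal polynomial of degree $m$ for $\langle\cdot,\cdot\rangle_l$, so that $X^m-\pi_m$ is the reduction of $X^m$ to degree $m-1$. Starting from $R=Q$, we perform the following step for $m=M,M-1,\dots,0$:
\begin{equation}\label{eq:algo}
c_m=b_m(R),\qquad
\tilde c_m=\begin{cases}0&\text{if }3u\varphi^m>1,\\ \text{an element of $\theta_m\mathbb{F}_p$ nearest to }c_m&\text{otherwise,}\end{cases}
\qquad R\leftarrow R+(\tilde c_m-c_m)\pi_m .
\end{equation}
Later steps do not alter the coefficient of $X^m$, so the final value of $R$ is $\tilde Q=\sum_m\tilde c_mX^m\in\mathcal{F}_{p,\theta}$. Eq. (\ref{eq:algo}) is a floating-point form of Babai's nearest plane method \cite{babai}. Rounding from the top degree with small monic polynomials is also classical for integer coefficients \cite{ferguson}.

\begin{theorem}\label{th:upper}
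Let $Q\in\mathbb{R}_M[X]$ have coordinates $\beta_k$ in the orthonormal Legendre basis for $\langle\cdot,\cdot\rangle_l$. For every $p$ and every scaling, the output of Eq. (\ref{eq:algo}), computed exactly, satisfies
\[
\|Q-\tilde Q\|_l\leq\sum_{k=0}^M\min(1,3u\varphi^k)|\beta_k|\leq4u\varphi^M\|Q\|_l .
\]
In particular, $\mathcal{E}_l(M,p,\theta)\leq4\cdot2^{-p}\varphi^M$.
\end{theorem}
\begin{proof}
Let $J=\{k\in[\![0,M]\!]:3u\varphi^k\leq1\}$. The steps with $m\notin J$ come first, and each removes the term $\beta_me_m$. A step with $m\in J$ adds $d_me_m$, where $d_m=(\tilde c_m-c_m)/\epsilon_{m,m}$. For these indices,
\[
|d_m|\leq\frac{u|c_m|}{\epsilon_{m,m}}\leq u\sum_{k\in J,\ k\geq m}(|\beta_k|+|d_k|)\frac{|\epsilon_{k,m}|}{\epsilon_{m,m}} .
\]
Summing over $m\in J$ and using Lemma \ref{l:coef} and Eq. (\ref{eq:fib}), we obtain
\[
\sum_{m\in J}|d_m|\leq\sqrt2u\sum_{k\in J}\varphi^k(|\beta_k|+|d_k|)\leq\sqrt2u\sum_{k\in J}\varphi^k|\beta_k|+\frac{\sqrt2}3\sum_{k\in J}|d_k| .
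\]
Since $\sqrt2/(1-\sqrt2/3)<3$, the first inequality follows. The second follows from $\sum_{k\leq M}\varphi^{2k}\leq\varphi^{2M+1}$ and $3\sqrt\varphi<4$. $\blacksquare$
\end{proof}

To go further, we compare $\mathcal{F}_{p,\theta}$ with a lattice, as in \cite{bh}. Given steps $\delta_m\in\theta_m2^{\mathbb{Z}}$, let $\Lambda_\delta=\bigoplus_{m\leq M}\mathbb{Z}\delta_mX^m$. Its dual lattice is generated by the forms $b_m/\delta_m$. We denote by $\mathrm{cov}(\delta)$ the covering radius of $\Lambda_\delta$ and by $\lambda(\delta)$ the length of a shortest nonzero dual vector. We need two results from the geometry of numbers. By Minkowski's theorem, a lattice of rank $k$ and covolume $v$ has a nonzero vector of length at most $\sqrt k\,v^{1/k}$. By Banaszczyk's transference theorem \cite{banaszczyk},
\begin{equation}\label{eq:transfer}
\mathrm{cov}(\delta)\,\lambda(\delta)\leq n/2 .
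\end{equation}

\begin{lemma}\label{l:lattice}
Let $\mathcal{E}$ be defined like $\mathcal{E}_1(M,p,\theta)$, with the coefficient of $X^m$ taken in $\theta_m\mathbb{F}_{p_m}$. Let $r_0=1/(8\sqrt n)$.
\begin{itemize}
\item[(i)] If $\delta_m>2^{1-p_m}t_m$ for all $m$, then $\mathcal{E}\leq\mathrm{cov}(\delta)$.
\item[(ii)] If $\delta_m\leq r_02^{-p_m}t_m$ for all $m$, then $\mathcal{E}\geq\frac12\min(r_0,1/\lambda(\delta))$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We may assume $\mathrm{cov}(\delta)\leq1$. If $\|Q\|\leq1$, a nearest lattice point $\sum_mk_m\delta_mX^m$ has norm at most $2$. Hence $|k_m|\leq2t_m/\delta_m<2^{p_m}$, and this point is representable.

(ii) Let $Q_0=(e_M+e_{M-1})/2$. Eq. (\ref{eq:t}) gives $|b_m(Q_0)|\geq2r_0t_m$. If $\tilde Q$ is representable and $\|\tilde Q-Q_0\|\leq r_0$, its coefficient $\theta_mk2^j$ of $X^m$, with $|k|<2^{p_m}$, has modulus at least $r_0t_m$. Thus $\theta_m2^j/\delta_m$ is a power of two larger than $1$, and $\tilde Q\in\Lambda_\delta$.

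Let $\mu$ be a dual vector of length $\lambda=\lambda(\delta)$. On the closed ball of center $Q_0$ and radius $r_0/2$, the values of $\mu$ fill an interval of length $r_0\lambda$. This ball therefore contains a $Q$ such that $\mu(Q)$ is at distance at least $\frac12\min(r_0\lambda,1)$ from $\mathbb{Z}$. Then $\|Q\|<1$, and $Q$ is at distance at least $\frac12\min(r_0,1/\lambda)$ from $\Lambda_\delta$. The representable polynomials outside $\Lambda_\delta$ are at distance at least $r_0/2$ from $Q$. $\blacksquare$
\end{proof}

We can now show that the golden ratio is the best base that holds for all scalings.

\begin{theorem}\label{th:worst}
For every $M\geq2$ and $l>0$, there is a scaling $\theta$ such that
\[
\forall p\geq1,\quad\mathcal{E}_l(M,p,\theta)\geq\frac{\min(1,2^{-p}\varphi^M)}{128n^2}.
\]
\end{theorem}
\begin{proof}
By Eq. (\ref{eq:fib}), there is an $s$ with $B_s\geq\varphi^{M-1}/n$. The form $\mu=\langle\cdot,e_s\rangle$ has norm $1$. It equals $\sum_{m\in S}\mu_mb_m$, where $\mu_m=\langle X^m,e_s\rangle>0$ and $S=\{s,s+2,\dots\}\cap[\![0,M]\!]$. Let $m=s+2i\in S$. Eq. (\ref{eq:legendre}) and $j_m=j_s-i$ give
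\[
\epsilon_{m,m}\mu_m=\sqrt{\frac{2s+1}{2m+1}}\binom{m+\frac12}i\geq\frac1{\sqrt{2n}}\binom mi,\qquad
B_m\binom mi=\binom{s+i+j_s}{j_s}\binom{j_s}i\geq B_s .
\]
By Eq. (\ref{eq:t}), we deduce $t_m\mu_m\geq B_s/(2\sqrt n)$.

Set $\theta_m=1/\mu_m$ on $S$ and $\theta_m=1$ elsewhere. Let $D$ be the power of two with $uB_s/(32n)<D\leq uB_s/(16n)$. Take $\delta_m=D/\mu_m$ on $S$, so that $\delta_m\leq r_0ut_m$, and take the other steps small enough to satisfy the same inequality. Then $\mu/D=\sum_{m\in S}b_m/\delta_m$ is a dual vector of length $1/D$. Lemma \ref{l:lattice}(ii) gives $\mathcal{E}\geq\frac12\min(r_0,D)$, which implies the claim. $\blacksquare$
\end{proof}

These scalings are exceptional. For most scalings, the only obstruction is the volume of the projections on sets of coordinates. Bounding a covering radius through projections goes back to \cite{kl}, and the averaging below is in the spirit of the Minkowski--Hlawka theorem.

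\begin{theorem}\label{th:rho}
Let $M\geq2$ and $l>0$, and recall that $\Gamma=\rho^MM^{\mathcal{O}(1)}$.
\begin{itemize}
\item[(i)] For every scaling and every $p$, we have $\mathcal{E}_l(M,p,\theta)\geq\min(1,2^{-p}\Gamma)/(32n)$.
\item[(ii)] Let $\theta$ be a random scaling of width $\eta$ and let $0<\sigma\leq1$. With probability at least $1-\sigma$, we have $\mathcal{E}_l(M,p,\theta)\leq48n^22^{-p}\Gamma/(\sigma\eta)$ for every $p$.
\end{itemize}
Hence a random scaling almost surely satisfies $\mathcal{E}_l(M,p,\theta)=\min(1,2^{-p}\rho^M)M^{\mathcal{O}(1)}$ for all large $M$ and all $p$.
\end{theorem}
\begin{proof}
(i) Choose steps with $r_0ut_m/2<\delta_m\leq r_0ut_m$, and let $S$ attain $\Gamma$. By Lemma \ref{l:cauchy}, the forms $(b_m/\delta_m)_{m\in S}$ generate a lattice of covolume at most $(2/(r_0u\Gamma))^{|S|}$. Minkowski's theorem gives $\lambda(\delta)\leq16n/(u\Gamma)$, and we conclude with Lemma \ref{l:lattice}(ii).

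(ii) Choose $d_m\in\gamma_m2^{\mathbb{Z}}$ with $2ut_m<d_m\leq4ut_m$, and set $\delta_m=\xi_md_m$. The dual vectors are the forms $\sum_my_mb_m/d_m$ with $y_m=k_m/\xi_m$ and $k_m\in\mathbb{Z}$. At a point $y>0$, the sum over $k\neq0$ of the densities of $k/\xi_m$ is
\[
\sum_{y\leq k\leq(1+\eta)y}\frac k{\eta y^2}.
\]
This vanishes for $y<1/2$, and is otherwise at most $2(1+\eta y)/(\eta y)\leq6/\eta$. The same bound holds for $y<0$.

Let $r>0$ and $S\neq\emptyset$. By Lemma \ref{l:cauchy}, the set of $y\in\mathbb{R}^S$ such that $\|\sum_{m\in S}y_mb_m/d_m\|\leq r$ has volume at most $(2r)^{|S|}(4u\Gamma)^{|S|}$. We sum over the supports $S$ of $(k_m)$ and use independence. The expected number of nonzero dual vectors of length at most $r$ is then at most
\[
\sum_{S\neq\emptyset}\Big(\frac{48ru\Gamma}\eta\Big)^{|S|}=\Big(1+\frac{48ru\Gamma}\eta\Big)^n-1 .
\]
For $r=\sigma\eta/(96nu\Gamma)$, this is at most $\e^{\sigma/2}-1\leq\sigma$. Thus $\lambda(\delta)>r$ with probability at least $1-\sigma$. This event does not depend on $p$, because $\delta/u$ does not. Lemma \ref{l:lattice}(i) and Eq. (\ref{eq:transfer}) give the bound.

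The last assertion follows from the Borel--Cantelli lemma with $\sigma=n^{-2}$. $\blacksquare$
\end{proof}

When each coefficient may have its own precision, the scaling no longer matters to leading order.

\begin{theorem}\label{th:total}
Let $\theta$ be any scaling, possibly $\boldsymbol1$, and let $0<\varepsilon<1/(16\sqrt n)$. The least value of $p_0+\dots+p_M$ for which the worst-case relative error of the best rounding on $\mathbb{R}_M[X]$ is at most $\varepsilon$ equals
\[
\frac{M^2}2+(M+1)\log_2\frac1\varepsilon+\mathcal{O}(M\ln M).
\]
\end{theorem}
\begin{proof}
The Gram--Schmidt lengths of the basis $(\delta_mX^m)$ are $g_m=\delta_m/\epsilon_{m,m}$. Rounding from the top degree to the nearest multiple of $\delta_m$ shows that $\mathrm{cov}(\delta)\leq\frac12(\sum_mg_m^2)^{1/2}$. Take $p_m=\lceil\log_2(3nB_m/\varepsilon)\rceil$ and $2^{1-p_m}t_m<\delta_m\leq2^{2-p_m}t_m$. Eq. (\ref{eq:t}) and Lemma \ref{l:lattice}(i) then give $\mathcal{E}\leq\varepsilon$.

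Conversely, suppose $\mathcal{E}\leq\varepsilon<r_0/2$, and take $r_02^{-p_m}t_m/2<\delta_m\leq r_02^{-p_m}t_m$. Lemma \ref{l:lattice}(ii), Minkowski's theorem and Eq. (\ref{eq:t}) give
\[
\varepsilon\geq\frac1{2\lambda(\delta)}\geq\frac1{2\sqrt n}\Big(\prod_mg_m\Big)^{1/n}\geq\frac3{128n}\Big(\prod_m2^{-p_m}B_m\Big)^{1/n}.
\]
Both bounds on $\sum_mp_m$ now follow from Lemma \ref{l:gamma}. $\blacksquare$
\end{proof}

By Theorem \ref{th:worst}, no argument that uses only the relative error model can lower the base $\varphi$. For the unscaled basis, we lower it by using the divisibility of Chebyshev coefficients by powers of two.

\begin{theorem}\label{th:plain}
There is a constant $\varphi_0<\varphi$ such that $\mathcal{E}_1(M,p,\boldsymbol1)\leq2^{-p}\varphi_0^M$ for all large $M$ and all $p$.
\end{theorem}
\begin{proof}
Let $\delta_m$ be the power of two in $(2ut_m,4ut_m]$. Let $Y=2X$ and write $\delta_mX^m=u\Delta_mY^m$. Then $\Delta_m$ is a power of two, independent of $p$, and $\Delta_m\leq4\sqrt{2n}B_m$. Suppose that the claim is false. By Lemma \ref{l:lattice}(i) and Eq. (\ref{eq:transfer}), along some sequence $M\to\infty$ there are nonzero forms $\mu$ with
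\[
\forall m\in[\![0,M]\!],\ \mu(\Delta_mY^m)\in\mathbb{Z},\qquad\|\mu\|\leq\varphi^{-M}\e^{o(M)} .
\]
For $k\in\mathbb{Z}$, let $V_k=2T_{|k|}(X)$, where $T_k$ is the Chebyshev polynomial. We have $V_k\in\mathbb{Z}[Y]$, $V_jV_k=V_{j+k}+V_{j-k}$ and $|V_k|\leq2$ on $[-1,1]$. For $k\neq0$, $V_k$ is monic in $Y$. Set $y_k=\mu(V_k)$ for $|k|\leq M$.

Let $s$ be the least index with $\mu(Y^s)\neq0$. Then $y_k=0$ for $|k|<s$, and $1/\Delta_s\leq|y_s|\leq\max_k|y_k|\leq2\|\mu\|$. By Lemma \ref{l:gamma} and the strict concavity of $h$, this forces
\begin{equation}\label{eq:edge}
s/M\to1/\sqrt5,\qquad|y_s|\geq\e^{-o(M)}\max_k|y_k| .
\end{equation}

We first construct short lattice vectors. As $D\to\infty$, the maximizer of $h(a)+8a\ln2/D$ tends to $1/\sqrt5$, and $8/\sqrt5<3.7$. We can therefore fix a power of two $D\geq8$ such that
\begin{equation}\label{eq:tilt}
\max_a\Big(h(a)+\frac{8a\ln2}D\Big)\leq\ln\varphi+\frac{3.7\ln2}D .
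\end{equation}
Define $v(\sum_ma_mY^m)=\min_m(v_2(a_m)+8m/D)$ on $\mathbb{Z}[Y]$, where $v_2$ is the $2$-adic valuation. It is nonnegative, and $v(A_1A_2)\geq v(A_1)+v(A_2)$. The relation $V_{2j}=V_j^2-2$ shows that $Z=V_{D/8}$ is congruent to $Y^{D/8}$ modulo $2$, so $v(Z)\geq1$. It also gives
\[
A=V_D-2=(Z^2-2)^2Z^2(Z^2-4).
\]
Thus $v(A)\geq6$, while $|A|\leq4$ on $[-1,1]$.

Let $k=\lfloor0.95M/D\rfloor$ and $E=\lceil\max_m(\log_2\Delta_m+8m/D)\rceil-6k$. For $|j|\leq M-kD$, we have $v(A^kV_j)\geq6k$, so $2^EA^kV_j$ is an integer combination of the $\Delta_mY^m$. By Eq. (\ref{eq:tilt}), its norm is at most
\[
2^{E+2k+1}\leq\varphi^M2^{(3.7-3.8)M/D+o(M)} .
\]
For large $M$, its image under $\mu$ is an integer of modulus less than $1$. Hence $\mu(A^kV_j)=0$.

We now show that these relations contradict Eq. (\ref{eq:edge}). Let $i_-=\lfloor(M+s)/D\rfloor$, $i_+=\lfloor(M-s)/D\rfloor$ and $i_0=\lceil2s/D\rceil$. Since $AV_j=V_{j+D}-2V_j+V_{j-D}$, the differences of order $2k$ of $i\mapsto y_{s+iD}$ vanish on $[\![-i_-,i_+]\!]$. This function is therefore a polynomial of degree less than $2k$ there. It is zero for $-i_0<i<0$. Let
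\[
w=\lfloor i_0/100\rfloor,\qquad G(i)=\prod_{j=1}^w(i-j)\prod_{j=0}^w(i+i_0+j),\qquad W_i=\frac{G(i)}{(i_-+i)!\,(i_+-i)!}.
\]
For large $M$, we have $2k+2w+1\leq i_-+i_+$. The difference of order $i_-+i_+$ of $G(i)y_{s+iD}$ thus vanishes, that is, $\sum_{i=-i_-}^{i_+}(-1)^iW_iy_{s+iD}=0$. Only the terms with $i=0$, $i>w$ or $i<-i_0-w$ can be nonzero.

Since $i_+/i_-\to\varphi^{-2}<0.39$, we have, for large $M$ and $w<i\leq i_+$,
\[
\frac{|W_i|}{|W_0|}\leq\Big(\frac{i_+}{i_-}\Big)^i\binom{i-1}w\Big(1+\frac i{i_0}\Big)^{w+1}\leq\Big(\frac{2i_+}{i_-}\,\e^{(w+1)/i_0}\Big)^i\leq0.8^i .
\]
For $w<i\leq i_--i_0$, we have $|G(-i_0-i)|=|G(i)|\,i/(i+i_0)$. Moreover $i_--i_0\in\{i_+-1,i_+\}$, so the denominator of $W_{-i_0-i}$ is that of $W_i$ or the larger one of $W_{i+1}$. Hence $|W_{-i_0-i}|\leq|W_i|$. Altogether, $|y_s|\leq10\cdot0.8^w\max_j|y_j|$. Since $w$ grows linearly with $M$, this contradicts Eq. (\ref{eq:edge}). $\blacksquare$
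\end{proof}

\section{Determining what can be approximated when the degree is unrestricted}\label{s:free}
In this section, we fix the precision and let the degree be arbitrary. A polynomial with large coefficients and a small norm requires cancellation. We show that, for a random scaling, there are too few representable polynomials for deep cancellation to occur. Throughout, we set
\[
q=p+\log_2(1/\eta).
\]

\begin{lemma}\label{l:sparse}
Let $T\subset[\![0,N-1]\!]$ have $k\geq1$ elements, any two of which differ by at least $g\geq1$. Then every $R=\sum_{m\in T}r_mX^m$ satisfies
\[
\max_m|r_m|\leq\sqrt{2N}\Big(\frac{4\e N}{gk}\Big)^{k-1}\|R\|_1 .
\]
Here and below, $\|\cdot\|_1$ is the norm $\|\cdot\|_l$ with $l=1$.
\end{lemma}
\begin{proof}
Let $m\in T$ have $i$ smaller elements in $T$. By Lemma \ref{l:cauchy}, the distance from $X^m$ to the span of the other monomials is
\[
\frac{\Pi(T)}{\sqrt{2m+1}\,\Pi(T\setminus\{m\})}\geq\frac1{\sqrt{2N}}\prod_{j\in T\setminus\{m\}}\frac{|j-m|}{2N}\geq\frac{i!\,(k-1-i)!}{\sqrt{2N}}\Big(\frac g{2N}\Big)^{k-1}.
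\]
We conclude with $i!\,(k-1-i)!\geq2^{1-k}(k-1)!\geq(k/(2\e))^{k-1}$. $\blacksquare$
\end{proof}

The next lemma replaces the exponential factor of Eq. (\ref{eq:silver}) by a subexponential one.

\begin{lemma}\label{l:count}
There is a constant $C_1$ with the following property. Let $\theta$ be a random scaling of width $\eta$, and let $p\geq1$ and $N\geq2$. With probability at least $1-\e^{-q}N^{-3}$, every $R=\sum_{m<N}r_mX^m\in\mathcal{F}_{p,\theta}$ satisfies
\[
\max_m|r_m|\leq\exp\big(C_1\sqrt{N(q+\ln N)}\big)\|R\|_1 .
\]
\end{lemma}
\begin{proof}
Let $\kappa=q+\ln N$ and $K=C_1\sqrt{N\kappa}$, with $C_1$ sufficiently large. Suppose that $R$ violates the inequality. After multiplication by a power of two, we have $1\leq\max_m|r_m|<2$ and $\|R\|<2\e^{-K}$.

We first select a level at which to truncate $R$. For $i\geq0$, let $S_i=\{m:|r_m|\geq\exp(-2^{-i}K)\}$, and let $R_i$ be the part of $R$ supported on $S_i$. These sets are nonempty and decreasing. Let $i$ be the largest index with $|S_i|\leq16^{-i}N$, and set
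\[
\nu=16^{-i}N,\qquad D=2^{-i}K,\qquad k=\Big\lfloor\frac D{48(i+1)}\Big\rfloor .
\]
Then $\nu/16<|S_{i+1}|\leq|S_i|\leq\nu$. Since $\nu\geq1$, we have $D\geq C_1N^{1/4}\geq C_1(i+1)$. For large $C_1$, it follows that
\begin{equation}\label{eq:D}
8N\sqrt{2N}\leq\e^{D/8},\qquad k\geq\frac D{96(i+1)} .
\end{equation}
The triangle inequality gives $\|R_i\|\leq2N\e^{-D}$ and $\|R_{i+1}\|\leq2N\e^{-D/2}$.

Call a set $T$ \emph{good} if the coefficients of every polynomial supported on $T$ are bounded by $\sqrt{2N}\e^{D/8}$ times its norm. We have $128\e\cdot16^i\leq\e^{6(i+1)}$. By Lemma \ref{l:sparse}, $T$ is therefore good if $|T|\leq k$ and its gaps are at least $g$, with $g|T|\geq\nu/32$.

If $|S_{i+1}|\leq k$, then $S_{i+1}$ is good, and $1\leq\sqrt{2N}\e^{D/8}\cdot2N\e^{-D/2}$. This contradicts Eq. (\ref{eq:D}). Hence $k<|S_{i+1}|\leq\nu$. Let $g=\lfloor|S_{i+1}|/k\rfloor$. Since $gk\geq|S_{i+1}|/2$, the elements of $S_{i+1}$ of ranks $g,2g,\dots,kg$ form a good set $T$.

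Writing $r_m=\xi_mc_m$ and $S=S_i$, we have obtained data $(S,(c_m)_{m\in S},T)$ that belong to a deterministic finite list:
\begin{itemize}
\item $S\subset[\![0,N-1]\!]$, $|S|\leq\nu$, $c_m\in\gamma_m\mathbb{F}_p$ and $\e^{-D}/2\leq|c_m|<2$;
\item $T\subset S$ is good, $|T|=k$, and $|c_m|\geq\e^{-D/2}/2$ on $T$.
\end{itemize}
For these data, the following event occurs:
\begin{equation}\label{eq:event}
\Big\|\sum_{m\in S}\xi_mc_mX^m\Big\|\leq2N\e^{-D}.
\end{equation}

It remains to bound the probability that Eq. (\ref{eq:event}) holds for some member of the list. An interval $[x,2x)$ with $x>0$ contains $2^{p-1}$ elements of $\gamma_m\mathbb{F}_p$, so each $c_m$ has at most $2^{p+1}D$ possible values. Recording the position, the value and the membership in $T$ of each element of $S$, we see that the list has at most $(2^{p+3}ND)^\nu$ members for a given $i$.

Fix one member and condition on the $\xi_m$ with $m\notin T$. Two values of $(\xi_m)_{m\in T}$ that satisfy Eq. (\ref{eq:event}) give polynomials whose difference is supported on $T$ and has norm at most $4N\e^{-D}$. Since $T$ is good, these values differ in each coordinate by at most $8N\sqrt{2N}\e^{-3D/8}\leq\e^{-D/4}$. The probability of Eq. (\ref{eq:event}) is thus at most $\eta^{-k}\e^{-kD/4}\leq\eta^{-\nu}\e^{-kD/4}$. Now
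\[
\frac{kD}4\geq\frac{C_1^2N\kappa}{384(i+1)4^i}\geq\frac{C_1^2}{384}\nu\kappa,\qquad
\ln\frac{2^{p+3}ND}\eta\leq\big(2+\ln(8C_1)\big)\kappa .
\]
If $C_1^2/384\geq6+\ln(8C_1)$, the total probability for a given $i$ is at most $\e^{-4\nu\kappa}\leq\e^{-q}N^{-4}$. There are at most $N$ values of $i$. $\blacksquare$
\end{proof}

We now remove the dependence on the degree.

\begin{theorem}\label{th:free}
There is a constant $C$ with the following property. Let $l>0$, let $p\geq1$, and let $\theta$ be a random scaling of width $\eta$. With probability at least $1-\e^{-q}$, every $Q=\sum_ma_mX^m\in\mathcal{F}_{p,\theta}$, whatever its degree, satisfies
\[
\forall r\in[0,1),\quad\sum_m|a_m|(rl)^m\leq\exp\left(C\,\frac{q+\ln\frac1{1-r}}{1-r}\right)\|Q\|_l .
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{l:count} to the random scalings $(\theta_m\exp(-m2^{-j}))_m$, for all $N\geq2$ and all $j\geq0$ with $2^j\leq N$. All its conclusions hold together with probability at least $1-\e^{-q}\sum_{N\geq2}N^{-2}\geq1-\e^{-q}$. We work on this event.

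Let $Q\neq0$, and define the nonincreasing function
\[
\Psi(t)=\ln\Big(\sum_m|a_m|\e^{-mt}\Big/\|Q\|\Big),\qquad t\geq0 .
\]
Let $t=2^{-j}$ and $K=\Psi(t)$. Suppose that $K\geq1$ and $\Psi(t/2)\leq4K$. With $N=\lceil8K/t\rceil$, we have
\[
\sum_{m\geq N}|a_m|\e^{-mt}\leq\e^{-Nt/2+\Psi(t/2)}\|Q\|\leq\|Q\| .
\]
Since $\|Q(\e^{-t}X)\|\leq\e^{t/2}\|Q\|\leq2\|Q\|$, the polynomial $R=\sum_{m<N}a_m\e^{-mt}X^m$ has norm at most $3\|Q\|$. Lemma \ref{l:count} applied to $R$ gives
\[
\e^K\leq1+3N\exp\big(C_1\sqrt{N(q+\ln N)}\big).
\]
Hence $K\leq(C_1+2)\sqrt{N(q+\ln N)}$. Using $N\leq9K/t$, we obtain
\[
Kt\leq9(C_1+2)^2\big(q+\ln(9Kt)+2j\big).
\]
This implies $K\leq K_j$, where $K_j=C_22^j(q+j)$ and $C_2\geq1$ is a constant.

We have shown that $\Psi(2^{-j})>K_j$ implies $\Psi(2^{-j-1})>4\Psi(2^{-j})>4K_j\geq K_{j+1}$. If this happened for one $j$, then $\Psi$ would be unbounded near $0$ by induction. This is impossible because $Q$ is a polynomial. Therefore $\Psi(2^{-j})\leq K_j$ for all $j$.

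Finally, given $r$, take the least $j\geq0$ with $2^{-j}\leq1-r$. Then $r\leq\exp(-2^{-j})$ and $2^j\leq2/(1-r)$, which gives the claim. $\blacksquare$
\end{proof}

The next result shows that the exponent has the right order when $r$ is close to $1$ and $2^{-p}\leq\min(\eta,1-r)$. It uses the pigeonhole argument that is classical for bounded integer coefficients; see \cite{bek}.

\begin{proposition}
There is a constant $r_1<1$ such that, for every scaling, every $p$ and every $r\in[r_1,1)$, some nonzero $Q=\sum_ma_mX^m\in\mathcal{F}_{p,\theta}$ satisfies $\sum_m|a_m|(rl)^m\geq\exp\big(\frac p{200(1-r)}\big)\|Q\|_l$.
\end{proposition}
\begin{proof}
Write $r=\e^{-t}$. Let $N=\lceil p/(800t^2)\rceil$, $k=\lfloor\sqrt{pN/2}\rfloor$ and $H=2^{p+1}N$. For $i<N$, choose $\delta_i\in\theta_{6N+2i}2^{\mathbb{Z}}\cap[1,2)$. The $2^{pN}$ polynomials $R=\sum_{i<N}k_i\delta_iX^i$ with $k_i\in[\![0,2^p-1]\!]$ satisfy $0\leq R^{(j)}\leq HN^j$ on $[0,1]$. Since $3^{k^2}<2^{pN}$, two of them have a difference $W\neq0$ such that $|W^{(j)}(1)|\leq3^{-k}HN^j$ for all $j<k$.

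On $[0,1]$, we have $y^{3N}(N(1-y))^j/j!\leq3^{-j}$. Taylor's formula at $1$ then gives $|y^{3N}W(y)|\leq3^{1-k}H$. Thus $Q=X^{6N}W(X^2)\in\mathcal{F}_{p,\theta}$ has norm at most $3^{1-k}H$, degree less than $8N$, and a coefficient of modulus at least $1$. Consequently,
\[
\ln\frac{\sum_m|a_m|r^m}{\|Q\|}\geq(k-1)\ln3-8Nt-\ln H\geq\Big(\frac{\ln3}{40}-\frac1{100}\Big)\frac pt-\mathcal{O}\Big(p+\ln\frac1t\Big).
\]
For small $t$, this is at least $p/(100t)\geq p/(200(1-r))$. $\blacksquare$
\end{proof}

We can now answer the density question for random scalings.

\begin{corollary}\label{cor:weierstrass}
Let $l>0$ and let $\theta$ be a random scaling. Almost surely, the following holds for every $p$. Each function in the closure of $\mathcal{F}_{p,\theta}$ in $\mathcal{L}^2[-l,l]$ agrees almost everywhere with a power series that converges for $|z|<l$ and whose coefficient of $z^m$ lies in $\theta_m\mathbb{F}_p$. In particular, $\mathcal{F}_{p,\theta}$ is nowhere dense.
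\end{corollary}
\begin{proof}
By the Borel--Cantelli lemma, the conclusion of Theorem \ref{th:free} almost surely holds for all large $p$, and $\mathcal{F}_{p,\theta}$ increases with $p$. Hence any sequence in $\mathcal{F}_{p,\theta}$ that converges in $\mathcal{L}^2$ is locally bounded on the disk $|z|<l$. By Montel's theorem, a subsequence converges locally uniformly, and its coefficients converge. Their limits lie in the closed sets $\theta_m\mathbb{F}_p$. Finally, a set of analytic functions has empty interior in $\mathcal{L}^2$. $\blacksquare$
\end{proof}

The last result of this section says that, away from the endpoints, $p$ bits are worth a degree of order $p$. Let $E_{M,l}(f)$ be the distance from $f$ to $\mathbb{R}_M[X]$ for $\|\cdot\|_l$.

\begin{corollary}\label{cor:jackson}
There is a constant $C_3$ such that, on the event of Theorem \ref{th:free}, every $f$ with $\|f\|_l\leq1$ satisfies
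\[
\frac{E_{\lceil C_3q\rceil,\,l/2}(f)-2^{-q}}{\sqrt2}\leq\inf_{Q\in\mathcal{F}_{p,\theta}}\|f-Q\|_l\leq E_{p,l}(f)+4\Big(\frac\varphi2\Big)^p .
\]
\end{corollary}
\begin{proof}
The upper bound is trivial for $p=1$, and is otherwise Theorem \ref{th:upper} with $M=p$. For the lower bound, it suffices to consider $\|Q\|_l\leq2$. Apply Theorem \ref{th:free} with $r=3/4$. On $[-l/2,l/2]$, the terms of $Q$ of degree above $M$ sum to at most $\e^{\mathcal{O}(q)}(2/3)^M$ in modulus. This is at most $2^{-q}$ for $M=\lceil C_3q\rceil$ with $C_3$ large. We conclude with $\|f-Q\|_{l/2}\leq\sqrt2\|f-Q\|_l$. $\blacksquare$
\end{proof}

\section{Computational complexity and examples}\label{s:examples}
In this section, we give the cost of Eq. (\ref{eq:algo}), explain how its output can be evaluated, and present three examples.

\begin{proposition}
Eq. (\ref{eq:algo}) takes $\mathcal{O}(M^2)$ exact arithmetic operations and at most $M+1$ roundings.
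\end{proposition}
\begin{proof}
By Eq. (\ref{eq:legendre}), the coefficient $\pi_{m,i}$ of $X^{m-2i}$ in $\pi_m$ satisfies
\[
\pi_{m,0}=1,\qquad\pi_{m,i+1}=-\frac{l^2(m-2i)(m-2i-1)}{2(i+1)(2m-2i-1)}\pi_{m,i}.
\]
Step $m$ therefore takes $\mathcal{O}(m+1)$ operations. $\blacksquare$
\end{proof}

\begin{remark}
The gain survives evaluation in the working precision. Let $\theta=\boldsymbol1$, $\|Q\|_l\leq1$, $4u\varphi^M\leq1$ and $x\in\mathbb{F}_p\cap[-l,l]$. With rounding to nearest and no underflow or overflow, the compensated Horner scheme \cite{gll} evaluates $\tilde Q(x)$ in $\mathcal{O}(M)$ operations of precision $p$, with error at most
\[
u|\tilde Q(x)|+\Big(\frac{2Mu}{1-2Mu}\Big)^2\sum_m|\tilde c_m||x|^m .
\]
Here $\|\tilde Q\|_l\leq2$, so $|\tilde Q(x)|\leq2(M+1)$. By Eq. (\ref{eq:silver}) and the inequality $1+\sqrt2<\varphi^2$, this error is $\mathcal{O}(u\varphi^M)$.
\end{remark}

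\begin{example}$M=5,\ p=6,\ l=1,\ \theta=\boldsymbol1$
\newline\newline
Let $Q=255X^5-286X^3+63X$. Rounding the coefficients separately gives $256X^5-288X^3+63X$, with squared error $151/693\approx0.218$. We have $\pi_5=X^5-\frac{10}9X^3+\frac5{21}X$ and $\pi_3=X^3-\frac35X$. Eq. (\ref{eq:algo}) rounds $255$ to $256$, then $-286-\frac{10}9$ to $-288$, then $63+\frac{27}{35}$ to $64$. The error is $X(1-X^2)^2$, whose squared norm is $128/3465\approx0.037$.
\end{example}

\begin{example}$M=40,\ p=53,\ l=1,\ \theta=\boldsymbol1$
\newline\newline
This is the target degree of the stability example in \cite{source}, taken in double precision. The exponential factor in Proposition \ref{p:naive} is $2^{-53}(1+\sqrt2)^{40}\approx0.23$. Theorem \ref{th:upper} guarantees a relative rounding error below $1.1\cdot10^{-7}$ for every polynomial of this degree. The quantities $2^{-53}(1+\sqrt2)^M$, $2^{-53}\varphi^M$ and $2^{-53}\rho^M$ stay below $1$ up to $M=41$, $76$ and $98$ respectively.
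\end{example}

\begin{example}$f(x)=|x|,\ l=1$
\newline\newline
The Legendre coefficients of $f$ satisfy $|\beta_{2j}|=\sqrt{4j+1}\,4^{-j}\binom{2j}j/((2j-1)(2j+2))$ for $j\geq1$, and the odd ones vanish. Thus $E_{M,1}(f)$ and $E_{M,1/2}(f)$ have order $M^{-3/2}$. Let $\theta$ be a random scaling of fixed width. By Corollary \ref{cor:jackson}, almost surely and for all large $p$, the distance from $f$ to the $p$-bit polynomials of all degrees lies between two constant multiples of $p^{-3/2}$. Degree $p$ already attains this order.
\end{example}

\end{document}
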